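# ON THE OPTIMALITY OF KRYLOV METHODS FOR GENERAL AND INDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$ be a linear system of order $N$ with spectral condition number at most $\kappa$. After $2j$ products with $A$ or $A^*$, the conjugate gradient method for the normal equations has relative residual at most

$$2\left[\Delta^j+\Delta^{-j}\right]^{-1}\quad\text{with}\quad\Delta=\frac{\kappa+1}{\kappa-1},$$

and so has MINRES if $A$ is Hermitian. Meinardus' examples show that neither method does better in the worst case. We ask whether another algorithm can, in exact arithmetic and counting only products. There are three results.

1. For general complex systems, the optimal randomized algorithm needs $(1+o(1))\min\{N,\,2\ln(1/\varepsilon)/\ln\Delta\}+O(1)$ products to reach relative residual $\varepsilon$, as $\varepsilon\to0$, uniformly in $N$ and $\kappa$. For real systems the lower bound is proved with $N/2$ in place of $N$.
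2. Hermitian systems with $\|A\|_2\le1$, $|\det A|\ge e^{-O(N)}$ and a spectrum asymptotically symmetric about zero can be solved to exponential accuracy by a randomized algorithm with $(\frac12+o(1))N$ products. The constant $\frac12$ is optimal. MINRES may need $N$ steps to halve the residual of such a system.
3. Over all Hermitian systems with a fixed $\kappa$, and for an explicit range of exponentially small $\varepsilon$, deterministic algorithms need $N-2$ products, while for large $N$ a randomized one needs at most $(1-c)N$ with $c>0$.

*2020 Mathematics Subject Classification.* Primary 65F10; Secondary 65Y20, 68W20.

*Key words and phrases.* Conjugate gradient method, MINRES, matrix-vector complexity, randomized algorithm, Chebyshev nodes.

## 1. Introduction

Krylov subspace methods solve a linear system $Ax=b$ of order $N$ through products of $A$ or $A^*$ with vectors. For a general matrix one may apply the conjugate gradient (CG) method to $A^*Ax=A^*b$, at two products per step. This method is called CGNR. For a Hermitian indefinite matrix the standard choice is MINRES [15], at one product per step.

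Suppose $\kappa(A)=\|A\|_2\|A^{-1}\|_2\le\kappa$, where $\kappa>1$. Starting from zero, both methods achieve with $2j$ products

$$\frac{\|b-Ax\|_2}{\|b\|_2}\le2\left[\Delta^j+\Delta^{-j}\right]^{-1},\qquad\Delta\stackrel{\rm def}{=}\frac{\kappa+1}{\kappa-1};\tag{1.1}$$

see, e.g., [7]. Also, $N$ products reveal the whole matrix. Relative residual $\varepsilon$ can therefore be reached with about

$$\min\left\{N,\ \frac{2\ln(1/\varepsilon)}{\ln\Delta}\right\}\tag{1.2}$$

products. For large $\kappa$ the second term is close to $\kappa\ln(1/\varepsilon)$.

Meinardus [11] showed that the underlying CG bound is attained at step $N-1$. Li [8] proved that on the same example it is sharp within a factor $\sqrt2$ at every earlier step. These results describe one method, and they leave a broader question open:

(1.3) *Can any algorithm, possibly randomized, use substantially fewer products than* (1.2)?

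For deterministic algorithms this question goes back to Traub and Woźniakowski [19]. Chou [4] and Nemirovsky [14] proved optimality results for Krylov methods by building the matrix as the queries arrive. That argument does not apply to randomized algorithms. For Hermitian matrices it also spends two dimensions on each product, and so stops near $N/2$ products.

Randomized lower bounds for positive definite systems were obtained by Simchowitz [18] and by Braverman, Hazan, Simchowitz and Woodworth [2]. For general real systems, Dereziński, Epperly and Meyer [6], building on [3], proved a lower bound of about $\frac14\kappa\ln(1/\varepsilon)$. Their matrices have order larger than $\kappa^6$, and they ask what happens in smaller dimensions. Shamir [17] obtained the constant $\frac13$ in a dimension quadratic in the number of products. Wu and Fang [21] proved that $N/\mathrm{polylog}\,N$ products are needed when $\kappa$ is proportional to $N$.

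We show that the answer to (1.3) depends on the class of matrices. For general complex matrices it is *no*: the count (1.2) is asymptotically exact in every dimension, and a randomly rotated Meinardus example proves it. For Hermitian indefinite matrices the answer is *no* for deterministic algorithms but *yes* for randomized ones. The improvement comes from deliberately creating many Ritz values near zero.

Section 2 describes the examples and states the three theorems. They are proved in Sections 3, 4 and 5, and Section 6 contains concluding remarks.

**Notation.** From now on $\|\cdot\|$ is the Euclidean or spectral norm. We write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$. The polynomials of degree at most $j$ form the space $\mathcal P_j$, with $\mathcal P_{-1}=\{0\}$. The imaginary unit is $\iota$, and $\sum''$ is a sum whose first and last terms are halved.

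## 2. Meinardus' examples and main results

An *algorithm* receives $b$ and may know the class from which $A$ is taken. At each step it chooses a vector $v$, the *query*, and receives $Av$ or $A^*v$ as it prefers. At the end it outputs a vector $x$. Its choices are Borel functions of the earlier answers and, if it is randomized, of a random seed. They are defined for all conceivable answers. The list of choices and answers is the *transcript*. An algorithm *uses $q$ products* if it never makes more than $q$.

Let $T_j$ be the $j$th Chebyshev polynomial of the first kind. For $n\ge1$ put

$$\lambda_j=\kappa^{-2}+(1-\kappa^{-2})\cos^2\frac{j\pi}{2n}\quad(0\le j\le n),\qquad\tau(\lambda)=\frac{1+\kappa^{-2}-2\lambda}{1-\kappa^{-2}}.$$

The $\lambda_j$ are the eigenvalues of Meinardus' example on $[\kappa^{-2},1]$. We have $\tau(\lambda_j)=-\cos(j\pi/n)$ and $T_j(\tau(0))=(\Delta^j+\Delta^{-j})/2$. With $\Sigma=\mathrm{diag}(\sqrt{\lambda_0},\dots,\sqrt{\lambda_n})$ and unitary $U,W,Q$, our examples are

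$$U\Sigma W^*\quad\text{of order }n+1,\tag{2.1}$$

$$Q\,\mathrm{diag}(\Sigma,-\Sigma)\,Q^*\quad\text{of order }2n+2.\tag{2.2}$$

Let $q_*(N,\kappa,\varepsilon)$ be the least $q$ for which some randomized algorithm uses $q$ products and achieves $\|b-Ax\|\le\varepsilon\|b\|$ with probability at least $\frac12$, for every $b$ and every $A\in\mathbb C^{N\times N}$ with $\kappa(A)\le\kappa$.

**Theorem 2.1.** *Let $N\ge2$, $\kappa>1$ and $L=\ln(1/\varepsilon)\ge1$. Then*

$$\min\left\{\Big(1-\frac1L\Big)(N-1),\ \frac{2L-\ln(480L)}{\ln\Delta}-1\right\}\le q_*(N,\kappa,\varepsilon)\le\min\left\{N,\ \frac{2L+\ln4}{\ln\Delta}+2\right\}.\tag{2.3}$$

*For real matrices and real queries, the same holds with $N$ replaced by $\lfloor N/2\rfloor$ on the left.*

The next theorem shows that Hermitian matrices behave differently.

**Theorem 2.2.** *Let $C\ge1$ and $\gamma>0$. There is a randomized algorithm that uses $(\frac12+\gamma)N$ products and has the following property. Let $A_N\in\mathbb C^{N\times N}$ be any sequence of Hermitian matrices with*

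$$\|A_N\|\le1,\qquad|\det A_N|\ge e^{-CN},\qquad\lim_{N\to\infty}\frac1N\operatorname{tr}A_N^{2j+1}=0\quad(j=0,1,\dots).\tag{2.4}$$

*Then, for any $b_N$, its output satisfies $\|b_N-A_Nx\|\le e^{-CN}\|b_N\|$ with probability tending to one. No algorithm that uses $N/2-2$ products has this property.*

*Remark 2.1.* Consider (2.2) with $N=2n+2$ and $b=Q\binom gg$, where $g_j^2=2/\lambda_j$ for $0<j<n$ and $g_j^2=1/\lambda_j$ for $j=0,n$. By symmetry, the MINRES residual polynomial at step $N-1$ is even. Meinardus' theorem (see [8, Theorem 3.1]) then gives the relative residual $1/T_n(\tau(0))$.

For $\kappa=N$ this exceeds $1/\cosh1>0.64$, so MINRES needs all $N$ steps to halve the residual. Yet (2.4) holds for large $N$, because $\prod_j\lambda_j\ge\kappa^{-2}4^{-n}$.

Without any symmetry of the spectrum, randomization still lowers the worst-case cost. Let $\mathbb H_N(\kappa)$ be the set of Hermitian matrices of order $N$ with eigenvalues in $\mathcal I=[-1,-1/\kappa]\cup[1/\kappa,1]$, and put $\Delta_+=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

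**Theorem 2.3.** *Fix $\kappa>1$.*

1. *For every unit vector $b$ and every deterministic algorithm that uses $q\le N-3$ products, there is an $A\in\mathbb H_N(\kappa)$ on which $\|b-Ax\|\ge\Delta^{-(q+1)/2}$.*
2. *Fix $0<\varrho<\ln\Delta_+$. There are $c>0$ and a randomized algorithm that uses $(1-c)N$ products and achieves $\|b-Ax\|\le e^{-\varrho N}\|b\|$ with probability tending to one as $N\to\infty$, uniformly in $A\in\mathbb H_N(\kappa)$ and $b$.*

*Remark 2.2.* (1) If $\frac12\ln\Delta\le\varrho<\ln\Delta_+$, then accuracy $e^{-\varrho N}$ costs every deterministic algorithm at least $N-2$ products, and a randomized one at most $(1-c)N$. For large $\kappa$ this range is roughly $1/\kappa\le\varrho<2/\sqrt\kappa$.

(2) Theorem 2.3 and the upper bound in Theorem 2.2 also hold for real symmetric matrices and real queries. One takes the spaces and random vectors in their proofs to be real and uses [5] for asymptotic freeness. The few complex products in Lemma 4.1 then count twice.

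## 3. Proof of Theorem 2.1

The main step is an exact identity. To any algorithm, a randomly rotated matrix looks like a signed mixture of singular matrices.

**Lemma 3.1.** *Let $U,W$ be independent Haar unitary matrices of order $n+1$, and let $S=\mathrm{diag}(\sigma_0,\dots,\sigma_n)$ have distinct real diagonal entries. Assume one of the following.*

1. *$A=USW^*$, all $\sigma_i>0$, $k\le n$, and $\ell_0,\dots,\ell_n$ are the Lagrange basis polynomials for the nodes $\sigma_i^2$.*
2. *$A=USU^*$, $2k\le n$, and $\ell_0,\dots,\ell_n$ are the Lagrange basis polynomials for the nodes $\sigma_i$.*

*Let $A_i$ be obtained from $A$ by replacing $\sigma_i$ with zero. For every algorithm that uses $k$ products, and every event $\mathcal E$ determined by its transcript and seed,*

$$\mathbb P_A(\mathcal E)=\sum_{i=0}^n\ell_i(0)\,\mathbb P_{A_i}(\mathcal E).\tag{3.1}$$

For $k=1$, (3.1) amounts to a knot insertion formula for B-splines; compare Micchelli [12].

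*Proof.* We may assume that exactly $k$ products are made. In Steps 1–3 we fix in advance which of them are with $A$ and which with $A^*$.

*Step 1: independent standard complex Gaussian queries.* In case (1), collect the $k_1$ queries to $A$ in $V_1$ and the $k_2$ queries to $A^*$ in $V_2$. The matrices $G_1=W^*V_1$ and $G_2=U^*V_2$ are Gaussian and independent of $(U,W)$. Moreover

$$(V_1,A^*V_2)=WX,\qquad(AV_1,V_2)=UY,\qquad\text{where }X=(G_1,SG_2),\ Y=(SG_1,G_2).$$

Given $G_1,G_2$, the law of $(WX,UY)$ depends only on $(X^*X,Y^*Y)$. It therefore suffices to prove the identity for the laws of this pair of Gram matrices.

The rows of $(G_1,G_2)$ are independent. So the characteristic function of the pair, at Hermitian matrices $H_1,H_2$ of order $k$, is

$$\mathbb E\exp\big(\iota\operatorname{tr}(H_1X^*X+H_2Y^*Y)\big)=\prod_{j=0}^n\frac1{p(\sigma_j)}.\tag{3.2}$$

Here

$$p(\sigma)=\det\big(I-\iota D_1H_1D_1-\iota D_2H_2D_2\big),\qquad D_1=\mathrm{diag}(I_{k_1},\sigma I_{k_2}),\quad D_2=\mathrm{diag}(\sigma I_{k_1},I_{k_2}).$$

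The polynomial $p$ has degree at most $2k$ and no real zeros. It is even, because changing the sign of $\sigma$ conjugates the matrix by $\mathrm{diag}(I_{k_1},-I_{k_2})$. Hence $p$ is a polynomial of degree at most $k\le n$ in $\sigma^2$, and $p(0)=\sum_i\ell_i(0)p(\sigma_i)$. Division by $p(0)\prod_jp(\sigma_j)$ gives

$$\prod_j\frac1{p(\sigma_j)}=\sum_i\ell_i(0)\,\frac1{p(0)}\prod_{j\ne i}\frac1{p(\sigma_j)}.\tag{3.3}$$

This is the required identity between characteristic functions.

In case (2), the transcript is $(V,AV)=U(G,SG)$ with $G=U^*V$. The Gram matrix of $(G,SG)$ has a characteristic function of the form (3.2), with

$$p(\sigma)=\det\big(I-\iota\,(I,\sigma I)H(I,\sigma I)^T\big)$$

for a Hermitian $H$ of order $2k$. Now $\deg p\le2k\le n$, and (3.3) follows again.

*Step 2: adaptive queries with noise.* Suppose the $j$th query is $v_j=a_j+\delta g_j$. Here $a_j$ is a Borel function of the earlier queries and answers, $\delta>0$, and the $g_j$ are independent standard Gaussian vectors. Let $\varphi_\delta$ be the density of $\delta g_j$.

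For every fixed matrix, the law of the transcript has density

$$\prod_{j=1}^k\frac{\varphi_\delta(v_j-a_j)}{\varphi_1(v_j)}$$

with respect to its law in Step 1. This density is a function of the transcript alone. Multiplying the identity of measures from Step 1 by it proves (3.1) for noisy queries.

*Step 3: removing the noise.* If the $a_j$ are continuous, the transcript converges as $\delta\to0$ to the one with $v_j=a_j$. The identity passes to the weak limit.

For Borel $a_j$, let $\pi_j$ be the sum of the laws of the first $j-1$ queries and answers under $A,A_0,\dots,A_n$. By Lusin's theorem, $a_j$ agrees with a continuous function outside a set of $\pi_j$-measure at most $\delta$. Using these continuous functions changes the transcript with probability at most $k\delta$ under each of the $n+2$ matrices. Now let $\delta\to0$.

*Step 4: general algorithms.* Condition on the seed. For each of the $2^k$ patterns of products with $A$ and $A^*$, force the algorithm to follow that pattern. Apply Step 3 to the event that $\mathcal E$ occurs and that the algorithm's own choices agree with the pattern. Summing over the patterns and averaging over the seed gives (3.1). □

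We next use a hidden null vector to obstruct a small residual. Related reductions from eigenvectors to linear systems appear in [2, 18].

**Lemma 3.2.** *Let $b$ be a fixed unit vector, and let $U,W,Q$ be independent and Haar distributed. Every algorithm that uses $n-1$ products satisfies*

$$\mathbb P(\|b-Ax\|\le\varepsilon)\le\begin{cases}n\,\varepsilon^2\Delta^n&\text{for }A\text{ in (2.1)},\\(2n+1)\,\varepsilon^2\Delta^n&\text{for }A\text{ in (2.2)}.\end{cases}$$

*Proof.* We may assume $\varepsilon<1$. With the extra product $Ax$, the event is determined by a transcript of length $n$, and Lemma 3.1 applies.

Let $m$ be the order of $A$. Each singular matrix $A_i$ has a left null vector $u$ that is uniform on the unit sphere, and $\|b-A_ix\|\ge|u^*b|$ for every $x$. Furthermore

$$\mathbb P(|u^*b|\le\varepsilon)=1-(1-\varepsilon^2)^{m-1}\le(m-1)\varepsilon^2.$$

It remains to bound the coefficients in (3.1). For the nodes $\lambda_i$, both $\ell_i(0)$ and $T_n(\tau(\lambda_i))=\pm1$ alternate in sign. Interpolating $T_n\circ\tau$ therefore gives

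$$\sum_i|\ell_i(0)|=T_n(\tau(0))\le\Delta^n.$$

For the nodes $\pm\sqrt{\lambda_i}$, the basis polynomials are $\ell_i(z^2)(1\pm z/\sqrt{\lambda_i})/2$, and the sum is the same. □

*Proof of Theorem 2.1.* The upper bound follows from (1.1), or from reading all columns of $A$.

For the lower bound, suppose that an algorithm as in the definition of $q_*$ uses $q\le N-2$ products. We claim that

$$\varepsilon^2\ \ge\ \frac{\Delta^{-(q+1)}}{96}\left[\frac{N-1}{N-1-q}+2(q+1)\ln\Delta\right]^{-1}.\tag{3.4}$$

To offset the factor $n$ in Lemma 3.2, we filter $b$ before calling the algorithm. Put

$$d=\min\{q,\lfloor(N-2-q)/2\rfloor\},\qquad n=q+2d+1\le N-1.$$

Let $A$ be the random matrix (2.1), let $b$ be a unit vector, and define

$$\phi(\lambda)=\frac1M\Big[1+2\sum_{i=1}^dT_i(\tau(0))\,T_i(\tau(\lambda))\Big],\qquad M=1+2\sum_{i=1}^dT_i(\tau(0))^2\ \ge\ \frac12\sum_{i=0}^d\Delta^{2i}.$$

Then $\phi(0)=1$. With $2d$ products we can compute $x_0$ and $b'=b-Ax_0=\phi(AA^*)b$. Discrete orthogonality of the Chebyshev polynomials [8, Lemma 3.2] gives $\sum_j''\phi(\lambda_j)^2=n/M$. Hence

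$$\mathbb E\|b'\|^2=\frac1{n+1}\sum_{j=0}^n\phi(\lambda_j)^2\le\frac2M,$$

and $\|b'\|^2\le4/M$ with probability at least $\frac12$.

Apply the given algorithm to the matrix $\mathrm{diag}(A,I)$ of order $N$, with $b'$ padded by zeros. Add the first $n+1$ entries of its output to $x_0$. This uses $q+2d=n-1$ products in all, and yields $\|b-Ax\|^2\le4\varepsilon^2/M$ with probability at least $\frac14$. By Lemma 3.2, $\frac14\le4n\varepsilon^2\Delta^n/M$. Therefore

$$1\le32\,\varepsilon^2\Delta^{q+1}\,\frac n{\sum_{i=0}^d\Delta^{-2i}}.\tag{3.5}$$

Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,

$$\sum_{i=0}^d\Delta^{-2i}\ge\int_0^{d+1}\Delta^{-2y}\,dy\ge\Big[\frac1{d+1}+2\ln\Delta\Big]^{-1}.$$

The choice of $d$ gives $n\le3(q+1)$ and $n/(d+1)\le3(N-1)/(N-1-q)$. So (3.5) implies (3.4).

If $q\ge(1-1/L)(N-1)$ or $(q+1)\ln\Delta\ge2L$, the lower bound in (2.3) holds. Otherwise $q\le N-2$ and the bracket in (3.4) is at most $5L$. Then $(q+1)\ln\Delta\ge2L-\ln(480L)$, as required.

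For the real case, note that the argument used only matrices with singular values in $[1/\kappa,1]$. Such a complex matrix of order $\lfloor N/2\rfloor$ acts as a real matrix of twice that order, with singular values in the same interval. A product with this real matrix or its transpose is one complex product. If $N$ is odd, append a diagonal entry $1$. □

## 4. Proof of Theorem 2.2

Suppose the queries spanned a subspace of dimension $N/2$ on which the form $v^*Av$ vanishes. In a suitable orthonormal basis we would have

$$A=\begin{pmatrix}0&R^*\\R&X\end{pmatrix}$$

with $R$ known and invertible, and a single product with $X$ would solve the system. Such subspaces underlie Luenberger's hyperbolic pairs [9] and the antitriangular factorization [10]. We show that an approximate one is enough, and then that random queries produce one.

**Lemma 4.1.** *Let $C\ge1$, $0<\gamma\le1$ and $t=e^{-8C/\gamma}$. There is an $\eta=\eta(C,\gamma)\in(0,t^2/32]$ for which the following holds when $N$ is large. Let $A$ be Hermitian with $\|A\|\le1$ and $|\det A|\ge e^{-CN}$. Suppose that $A$ has been applied to a basis of a subspace $\mathcal V$. Let $Z$ be a known matrix with $m$ orthonormal columns in $\mathcal V$ such that*

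$$\|P_{\mathcal V}AZ\|\le\eta.$$

*Then an $x$ with $\|b-Ax\|\le e^{-CN}\|b\|$ can be computed with at most $N-m+\gamma N$ products, including the $\dim\mathcal V$ already made.*

*Proof.* Let $\mathcal S$ be the span of the eigenvectors of $A$ with eigenvalues in $(-t,t)$, and let $r=\dim\mathcal S$. Since $t^r\ge|\det A|$,

$$r\le\gamma N/8.\tag{4.1}$$

Let the $m'\le m$ columns of $F$ be an orthonormal basis of the range of $P_{\mathcal V^\perp}AZ$, and put $K=F^*A^{-1}F$.

*The matrix $K$ is small on a large subspace.* Consider the $v\in\mathbb C^m$ for which both $Zv$ and $P_{\mathcal V}AZv$ are orthogonal to $\mathcal S$. They form a subspace of dimension at least $m-2r$. For such $v$, define $y$ by $Fy=AZv-P_{\mathcal V}AZv$. Since $F^*Z=0$,

$$\|y\|\ge(t-\eta)\|v\|,\qquad\|Ky\|=\|F^*A^{-1}P_{\mathcal V}AZv\|\le\frac\eta t\|v\|.$$

Thus $m'\ge m-2r$, and

$$\|Ky\|\le\eta'\|y\|,\qquad\eta'=\frac\eta{t(t-\eta)}\le\frac14,\tag{4.2}$$

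on a subspace of codimension at most $2r$ in $\mathbb C^{m'}$.

*Reduction to a system close to the identity.* Extend the queries to a basis of the orthogonal complement of the range of $F$. This brings their number to $N-m'$. Only the block $X=F^*AF$ is still unknown. Put $G=X-\iota I$, so that $\|G\|\le2$. The matrix $\tilde A=A-FGF^*$ is known.

For every $w$ we have $\operatorname{Im}w^*\tilde Aw=\|F^*w\|^2$. If $\tilde Aw=0$, this gives $F^*w=0$ and then $Aw=0$. So $\tilde A$ is invertible. Taking $w=\tilde A^{-1}Fu$ gives $\|F^*\tilde A^{-1}F\|\le1$. With $E=GF^*\tilde A^{-1}F$ we obtain

$$A\tilde A^{-1}F=F(I+E),\qquad(I+E)^{-1}=I-GK,\qquad\|E\|\le2.$$

In particular $E(I-GK)=GK$, and (4.2) yields $s_i(E)\le4\eta'$ for $i>2r$.

Let $x_0=\tilde A^{-1}b$. Then $b-Ax_0=Ff$ with $f=-GF^*\tilde A^{-1}b$. From $\tilde A^{-1}=A^{-1}+\tilde A^{-1}FGF^*A^{-1}$ we get

$$\|f\|\le6\|A^{-1}\|\|b\|\le6e^{CN}\|b\|.$$

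For $x=x_0+\tilde A^{-1}Fu$, the residual is $F(f-(I+E)u)$. Computing $f$ costs one product with $A$, and so does each product with $I+E$.

*Solution of the reduced system.* Apply $j=\lfloor\gamma N/2\rfloor$ steps of GMRES to $(I+E)u=f$. Unless GMRES has already terminated, Moret's bound [13] states that

$$\|f-(I+E)u_j\|\le\|f\|\prod_{i=1}^js_i(E)\,s_i\big((I+E)^{-1}\big).$$

Here

$$\prod_{i=1}^js_i(I-GK)\le\prod_{i=1}^N\big(1+2s_i(A^{-1})\big)\le3^Ne^{CN}.$$

For large $N$, (4.1) gives $j-2r\ge\gamma N/5$. The relative residual is therefore at most

$$6\cdot6^Ne^{2CN}(4\eta')^{\gamma N/5}.$$

Choose $\eta$ so small that $(4\eta')^{\gamma/5}\le e^{-3C}/7$. The residual is then at most $e^{-CN}\|b\|$ for large $N$. The number of products is at most $N-m+2r+1+j\le N-m+\gamma N$. □

We need two standard facts about a Haar distributed $n\times d$ matrix $Y$ with orthonormal columns. Let $D$ be a fixed Hermitian matrix of order $n$ with $\|D\|\le1$.

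First, concentration on the sphere and a $\frac14$-net [20, Sections 4.4 and 5.1] give, with an absolute constant $c_0>0$,

$$\mathbb P\Big(\Big\|Y^*DY-\frac{\operatorname{tr}D}nI\Big\|>u\Big)\le2\cdot9^{2d}e^{-c_0nu^2}.\tag{4.3}$$

Second, $D$ and $P=YY^*$ are asymptotically free by Voiculescu's theorem [1, Theorem 5.4.10]. As $n\to\infty$, the normalized trace of any fixed word in $D$ and $P$ thus differs by $o(1)$, in probability, from a fixed polynomial in $d/n$ and the moments $n^{-1}\operatorname{tr}D^i$. Passing to subsequences shows that this is uniform in $D$ and $d$. In each monomial of that polynomial, the orders of the moments add up to the degree of the word in $D$. Consequently:

(4.4) *If all odd moments of $D$ tend to zero, then so does, in probability, the normalized trace of every word of odd degree in $D$.*

*Proof of Theorem 2.2.* Assume $\gamma\le1$, and take $t$ and $\eta$ from Lemma 4.1. Let $d=\lfloor\delta N\rfloor$, where $0<\delta<\gamma/2$ is so small that the right side of (4.3) tends to zero for $u=\eta/2$ and $n\ge\gamma N$.

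At any time, let $\mathcal V$ be the span of the queries, and put

$$\mathcal H=(\mathcal V+A\mathcal V)^\perp,\qquad n=\dim\mathcal H,\qquad D=P_{\mathcal H}A|_{\mathcal H}.\tag{4.5}$$

The subspace $\mathcal H$ is known to the algorithm. As long as $n\ge\gamma N$, it draws a Haar distributed orthonormal system $Y$ of $d$ vectors in $\mathcal H$ and queries them. The number of these stages is bounded independently of $N$.

We prove by induction over the stages that

(a) $\|P_{\mathcal V}AP_{\mathcal V}\|\le\eta$ with probability tending to one;

(b) $N^{-1}\operatorname{tr}D^{2j+1}\to0$ in probability, for every $j$.

Initially both hold by (2.4). Suppose they hold at a time when $n\ge\gamma N$.

*A lower bound for the second moment.* We first show that, on the event in (a),

$$n^{-1}\operatorname{tr}D^2\ge t^2/8.\tag{4.6}$$

Let $\mathcal S$ and $r$ be as in (4.1). Put $\mathcal F=P_{\mathcal V^\perp}A\mathcal V$, so that $\mathbb C^N=\mathcal V\oplus\mathcal F\oplus\mathcal H$. For $v\in\mathcal V_0=\mathcal V\cap\mathcal S^\perp$ we have $\|P_{\mathcal F}Av\|\ge(t-\eta)\|v\|$. Also, $P_{\mathcal F}A\mathcal V_0$ has codimension at most $r$ in $\mathcal F$.

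Hence $\mathcal H$ has a subspace of codimension at most $2r$ whose vectors $y$ are orthogonal to $\mathcal S$ and satisfy $P_{\mathcal F}Ay=P_{\mathcal F}Av$ for some $v\in\mathcal V_0$. For these, $\|v\|\le\|y\|/(t-\eta)$ and $A(y-v)=Dy-P_{\mathcal V}Av$. Therefore

$$t\|y\|\le\|A(y-v)\|\le\|Dy\|+\frac\eta{t-\eta}\|y\|,$$

and $\|Dy\|\ge t\|y\|/2$. Since $2r\le n/4$, this proves (4.6).

*Preservation of* (a). Apply (4.3) to $D$ and $D^2$. By (b) and (4.6), with probability tending to one,

$$\|Y^*DY\|\le\eta,\qquad Y^*D^2Y\succeq(t^2/8-\eta/2)I.\tag{4.7}$$

The columns of $Y$ are orthogonal to both $\mathcal V$ and $A\mathcal V$. So the compression of $A$ to the enlarged query space is block diagonal, with new block $Y^*DY$. Thus (a) persists.

*Preservation of* (b). By (4.7), the Gram matrix of $(Y,DY)$ has no eigenvalue below $t^2/8-3\eta/2\ge t^2/16$. Let $P=YY^*$. The matrix $P+DPD=(Y,DY)(Y,DY)^*$ then has no eigenvalue in $(0,t^2/16)$, and its kernel is the next subspace $\mathcal H'$.

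Fix a continuous function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[t^2/16,2]$. Then $P_{\mathcal H'}=\chi(P+DPD)$ on $\mathcal H$, and the next compression $D'$ satisfies

$$\operatorname{tr}(D')^{2j+1}=\operatorname{tr}\big[\chi(P+DPD)D\big]^{2j+1}.$$

Approximate $\chi$ uniformly on $[0,2]$ by polynomials. Every resulting word has odd degree in $D$, so (4.4) gives (b) for $D'$. This completes the induction.

*The count.* When the stages end, $n<\gamma N$ and hence $\dim\mathcal V\ge(1-\gamma)N/2$. By (a), Lemma 4.1 applies with $Z$ an orthonormal basis of $\mathcal V$. The total is at most $(\frac12+\frac32\gamma)N$ products, and we stop any run that would exceed it. Since $\gamma$ is arbitrary, the upper bound follows.

For the lower bound, take (2.2) with $\kappa=2$ and $N=2n+2$. These matrices satisfy (2.4), and $\Delta=3$. By Lemma 3.2, an algorithm that uses $N/2-2=n-1$ products succeeds with probability at most $Ne^{-2CN}3^{N/2}$ when $Q$ is Haar distributed. This tends to zero, so the algorithm fails on some fixed sequence of such matrices. □

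## 5. Proof of Theorem 2.3

For the deterministic part, we refine the adversary of [4, 14] so that it spends only one dimension on each product. It does so by placing the queries in a space of rational functions.

Let $\omega$ be the law of $\pm\xi^{-1/2}$, where $\xi$ has the arcsine distribution on $[1,\kappa^2]$ and the sign is independent and uniform. Its support is $\mathcal I$, and its density behaves like a multiple of $(1-z)^{-1/2}$ near $z=1$. We consider denominators

$$w(z)=\prod_{l=1}^i(1-c_lz),\qquad0\le c_l<1.\tag{5.1}$$

**Lemma 5.1.** *Let $w$ be as in* (5.1).

1. *If $p\in\mathcal P_i$ and $p(0)=1$, then $\|p/w\|_{L^2(\omega)}\ge\Delta^{-i/2}$.*
2. *Some positive measure $\omega'$ on $\mathcal I$, supported on at most $i+2$ points, gives $\mathcal P_i/w$ the same inner product as $\omega$.*

*Proof.* (1) For $a\in\mathbb C$,

$$\int\ln|z^{-1}-a|\,d\omega(z)=\tfrac12\,\mathbb E\ln|\xi-a^2|=\tfrac12\ln\frac{\kappa^2-1}4+\tfrac12\,g(a^2),$$

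where $g\ge0$ is the Green function of the complement of $[1,\kappa^2]$ with pole at infinity [16]. For $0\le c<1$,

$$g(c^2)=\operatorname{arccosh}\frac{\kappa^2+1-2c^2}{\kappa^2-1}\le\ln\Delta.$$

Write $p(z)=\prod_{l=1}^i(1-a_lz)$. Then

$$\int\ln|p/w|\,d\omega=\frac12\sum_l\big[g(a_l^2)-g(c_l^2)\big]\ge-\frac i2\ln\Delta,$$

and Jensen's inequality gives the claim.

(2) Among the positive measures on $\mathcal I$ whose moments up to order $2i$ equal those of $\omega/w^2$, choose one, $\nu$, with the largest moment of order $2i+1$. Its moment vector lies on the boundary of the convex cone of all moment vectors up to order $2i+1$.

A supporting hyperplane gives a nonzero real polynomial of degree at most $2i+1$ that is nonnegative on $\mathcal I$ and vanishes on the support of $\nu$. Its zeros in $\mathcal I$ are multiple, except possibly at the four endpoints. There are thus at most $\lfloor(2i+5)/2\rfloor=i+2$ of them. Take $\omega'=w^2\nu$. □

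*Proof of Theorem 2.3(1).* Treat the output $x$ as one more query. Queries that depend linearly on earlier ones are answered by linearity. There remain $k\le q+1\le N-2$ independent queries.

On $L^2(\omega)\oplus\ell^2$, let $M$ act as multiplication by $z$ on the first summand and as the identity on the second. Let $\mathcal V$ be the span of the queries so far. The adversary maintains a subspace $\mathcal V^+\supset\mathcal V$ that contains $b$, and a linear isometry $\Phi:\mathcal V^+\to L^2(\omega)\oplus\ell^2$, such that

$$\Phi b=(1,0),\qquad\Phi\mathcal V=(\mathcal P_{i-1}/w)\oplus\mathcal F,\qquad\Phi\mathcal V^+=(\mathcal P_i/w)\oplus\mathcal F.\tag{5.2}$$

Here $w$ is as in (5.1), and $\mathcal F\subset\ell^2$ has dimension $\dim\mathcal V-i$. The answer to $v\in\mathcal V$ is $\Phi^{-1}M\Phi v$. Initially $\mathcal V=\{0\}$, $\mathcal V^+=\mathrm{span}\{b\}$ and $i=0$.

We may assume that a new query $v$ is a unit vector orthogonal to $\mathcal V$. Write

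$$v=f\cos\vartheta+u\sin\vartheta,\qquad0\le\vartheta\le\pi/2,$$

with unit vectors $f\in\mathcal V^+\ominus\mathcal V$ and $u\perp\mathcal V^+$. We add $u$ to $\mathcal V^+$ and must define $\Phi u$.

If $\vartheta=\pi/2$, map $u$ to a unit vector in $\ell^2\ominus\mathcal F$. If $\vartheta=0$, map $u$ to a unit vector in $(\mathcal P_{i+1}/w)\ominus(\mathcal P_i/w)$ and set $c_{i+1}=0$. In both cases (5.2) is preserved.

Now let $0<\vartheta<\pi/2$. For $0\le c<1$, put $w_c=(1-cz)w$, and let $h_c$ be a unit vector in $(\mathcal P_i/w_c)\ominus(\mathcal P_{i-1}/w)$. The number $|\langle h_c,\Phi f\rangle|$ is continuous in $c$ and equals $1$ at $c=0$.

For $c>0$, the space $\mathcal P_i/w_c$ is spanned by $\mathcal P_{i-1}/w$ and $1/w_c$. As $c\to1$, the norm of $1/w_c$ tends to infinity, while the function stays bounded outside each neighborhood of $1$. Since $\omega$ has no atom at $1$, the normalized function tends weakly to zero. Hence $\langle h_c,\Phi f\rangle\to0$.

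We can therefore choose $c$ and the phase of $h_c$ so that $\langle h_c,\Phi f\rangle=\cos\vartheta$. Define

$$\Phi u=\frac{h_c-\Phi f\cos\vartheta}{\sin\vartheta}.$$

This is a unit vector orthogonal to the previous range of $\Phi$, and $\Phi v=h_c$. By a dimension count, $\mathcal P_i/w$ and $h_c$ span $\mathcal P_{i+1}/w_c$. So (5.2) holds with $i+1$ and $w_c$.

After the last query, replace $L^2(\omega)$ by $L^2(\omega')$, with $\omega'$ from Lemma 5.1(2). The map $\Phi$ remains an isometry, and

$$\dim L^2(\omega')+\dim\mathcal F\le k+2\le N.$$

Replace $\ell^2$ by a subspace containing $\mathcal F$ so that the total dimension is $N$, and extend $\Phi$ to a unitary map. Then $A=\Phi^{-1}M\Phi$ belongs to $\mathbb H_N(\kappa)$ and agrees with all the answers.

Finally, $x\in\mathcal V$. So the first component of $\Phi(b-Ax)$ is $p/w$ with $p\in\mathcal P_i$ and $p(0)=1$. Lemma 5.1 gives $\|b-Ax\|\ge\Delta^{-i/2}\ge\Delta^{-(q+1)/2}$. □

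*Proof of Theorem 2.3(2).* Choose $0<\theta<1/4$ and an integer $J$ with

$$(1-3\theta)\ln\Delta_+-\theta\ln(1+\kappa)>\varrho,\qquad\frac\theta{4\kappa}\Big(1+\frac1\kappa\Big)^{2J-2}>1.\tag{5.3}$$

Take $\eta$ from Lemma 4.1 with $C=\max\{1,\varrho,\ln\kappa\}$ and $\gamma=\theta/(34J)$. We keep the notation (4.5). A product with $D$ costs one query in $\mathcal H$.

*The algorithm.* It performs $R=\lfloor\theta N/(8J)\rfloor$ rounds. Each round has two parts, and $\mathcal V,\mathcal H,D$ are updated after each part.

In the first part, run the Lanczos process for $D$ from a uniformly random unit vector in $\mathcal H$. Let $B_1,B_2,\dots$ be its tridiagonal matrices, with diagonal entries $\alpha_i$ and off-diagonal entries $\beta_i$. We describe the case $\alpha_1>0$; if $\alpha_1<0$, use $-A$ throughout the round.

Stop at the first $B_{j+1}$ that is not positive definite. The round fails if $\alpha_1=0$ or if no such matrix appears within $J$ steps. Otherwise define

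$$B(\vartheta)=\begin{pmatrix}B_j&\beta_j\cos\vartheta\;e_j\\\beta_j\cos\vartheta\;e_j^T&\alpha_{j+1}\cos^2\vartheta+\alpha_1\sin^2\vartheta\end{pmatrix},$$

where $e_j$ is the last coordinate vector. The matrix $B(\pi/2)$ is positive definite and $B(0)=B_{j+1}$ is not. Choose $\vartheta$ so that $B(\vartheta)$ is singular.

In the second part, run $j$ Lanczos steps for the updated $D$ from a new uniformly random unit vector. They produce orthonormal vectors $u_1,\dots,u_{j+1}$, of which the last is not queried. Draw a uniformly random unit vector $g\in\mathcal H$ orthogonal to them, and query

$$y=u_{j+1}\cos\vartheta+g\sin\vartheta.$$

The round succeeds if the compression of $A$ to $\mathrm{span}\{u_1,\dots,u_j,y\}$ has an eigenvalue in $[-\eta,\eta]$. In that case keep a corresponding unit Ritz vector. A breakdown counts as a failure.

The rounds use at most $2JR\le\theta N/4$ products, and their queries are orthonormal. Queries from different parts are also $A$-orthogonal. So the matrix $Z$ of the Ritz vectors kept has orthonormal columns, and $\|P_{\mathcal V}AZ\|\le\eta$.

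If at least $R/2$ rounds succeed, apply Lemma 4.1. For large $N$ we have $m\ge\theta N/(17J)=2\gamma N$, so the required accuracy is reached with at most $(1-\gamma)N$ products. Otherwise run $\lfloor(1-2\theta)N\rfloor$ steps of MINRES. In either case the algorithm uses $(1-c)N$ products with $c=\gamma$.

*Nearly definite matrices.* Suppose $A$ has at most $\theta N$ eigenvalues $\mu$ of one sign. Multiply the factors $1-z/\mu$ by the normalized Chebyshev polynomial for the interval of the other sign. Each such factor is at most $1+\kappa$ in modulus on $\mathcal I$. The MINRES relative residual is therefore at most

$$2(1+\kappa)^{\theta N}\Delta_+^{1-(1-3\theta)N}.$$

By (5.3) this is below $e^{-\varrho N}$ for large $N$. So both branches reach the required accuracy.

*All other matrices.* Suppose $A$ has more than $\theta N$ eigenvalues of each sign. We show that each round succeeds with conditional probability $1-o(1)$, uniformly in $A$ and in the earlier rounds. By Markov's inequality, the first branch is then taken with probability tending to one.

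The codimension of $\mathcal H$ never exceeds $\theta N/2$. By interlacing, $D$ has at least $\theta N/2$ eigenvalues in each of the two intervals of $\mathcal I$. In particular $\alpha_1\ne0$ almost surely.

Let $\nu$ be the spectral measure of the first starting vector. By (4.3) with $d=1$, it gives mass at least $\theta/4$ to each of the two intervals, with probability $1-o(1)$. Then (5.3) implies

$$\int z(1-z)^{2J-2}\,d\nu(z)<0.$$

So the $J$th Krylov subspace contains a vector with negative Rayleigh quotient, and the first part stops with $j+1\le J$.

The eigenvalues of $B_j$ are positive. Therefore

$$\beta_1\cdots\beta_j=\|\det(zI-B_j)\|_{L^2(\nu)}\ge\tfrac12\sqrt\theta\,\kappa^{-J}.$$

Since every $\beta_i\le1$, the matrix $B_{j+1}$ lies in a fixed compact set of Jacobi matrices with positive off-diagonal entries. Near this set, $B_{j+1}$ is a uniformly continuous function of the moments of $\nu$ up to order $2j+1$.

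Between the two parts, $\mathcal H$ loses at most $2J$ dimensions. By interlacing, this changes the normalized trace of each fixed power of $D$ by $O(1/N)$. By (4.3), the moments of the two starting vectors therefore differ by $o(1)$ in probability. With probability $1-o(1)$, the second Lanczos process then does not break down, and its matrix of order $j+1$ is $B_{j+1}+o(1)$.

For the same reason $g^*Dg=\alpha_1+o(1)$ in probability. Also $g^*Du_{j+1}=o(1)$ in probability, and $g^*Du_i=0$ for $i\le j$. Hence the compression of $A$ in the basis $u_1,\dots,u_j,y$ is $B(\vartheta)+o(1)$. As $B(\vartheta)$ is singular, the round succeeds with probability $1-o(1)$. □

## 6. Concluding remarks

For general complex systems, the better of CGNR and reading the whole matrix is asymptotically optimal among all randomized algorithms, in every dimension. The proof has three ingredients:

1. the interpolation identity (3.1) between the laws of transcripts;
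2. Meinardus' nodes, for which the absolute values of its coefficients add up to $T_n(\tau(0))$;
3. discrete orthogonality on those nodes, which makes the estimate uniform in $\kappa$.

For Hermitian indefinite systems, MINRES has the optimal deterministic rate for up to $N-3$ products, but randomized algorithms can beat it. The algorithms that do so store order $N$ vectors and use dense linear algebra. They save products, and no claim is made about arithmetic cost or rounding errors.

Two questions remain open here. For real nonsymmetric matrices, Theorem 2.1 leaves a factor of up to two when (1.2) exceeds $N/2$, because the real analogue of (3.2) involves square roots of polynomials. For Hermitian matrices, the constant $c$ in Theorem 2.3 is small, and the exact worst-case randomized cost has not been determined.
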